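\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Stability Proof for Higher-Order Nonlinear Complementary Filters on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stability of the higher-order complementary filter of Zlotnik and Forbes is revisited. This Lie group observer feeds the gradient of an invariant error function to a strictly positive real system with positive semidefinite feedthrough. For exact measurements, their main theorem gives local asymptotic stability, and exponential convergence when the initial energy is below the infimum of the undesired critical values of the error function. A short proof of the whole theorem is given. The linearized error dynamics are those of another filter of the same kind, so a single energy identity applies to both systems. It follows that a fixed fraction of the energy is lost in each unit of time. No invariance principle, second Lyapunov function, covariant derivative, or matrix representation is needed. The argument also gives exponential convergence of the associated disturbance observer below the same energy level, provided the disturbance model is observable and the velocity, the adjoint map of the true state, and its inverse are bounded.
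\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ttitude} and pose are elements of Lie groups, and many observers for them are built directly on the group. Examples include the complementary filter on $SO(3)$ \cite{mahony}, the gradient observers of \cite{lageman}, and the observers with bias correction of \cite{khosravian}. Zlotnik and Forbes \cite{zf} replaced the static gain of the gradient observer by a linear time-invariant system, which can be shaped to the spectrum of the sensor noise. Their main result, \cite[Theorem~1]{zf}, concerns exact measurements, an invariant error function, and a strictly positive real (SPR) system with positive semidefinite feedthrough. It establishes local asymptotic stability, and exponential convergence below an explicit energy level.

The difficulty is that the derivative of the energy is in general only negative semidefinite. In \cite{zf} this is overcome separately for the two conclusions. Local stability is obtained from LaSalle's principle. For exponential convergence, a cross term is added to the energy, a device familiar from damped mechanical systems \cite{bullo,begout}. This term is differentiated by means of the Levi-Civita connection, and the result is estimated using bounds on the Riemannian Hessian and quadratic bounds from \cite{bullo}. Its weight is then tuned to make three matrices positive definite. No other published proof of the theorem is known to the author. For related systems, a common alternative is to combine an invariance or Barbalat argument with Lyapunov's indirect method \cite{koditschek,mahony,khosravian}. Constants that are uniform on a sublevel set then require a further argument. Frequency criteria for exponential stability are also available in Euclidean space under sector conditions \cite{gannot}.

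In this paper, the energy lost during one unit of time is compared with the energy itself. The energy identity shows that this loss is positive away from equilibria. The linearized error dynamics are those of the same filter on the group $\R^n$, so the same statement shows that the quadratic part of the loss is positive definite. The loss is therefore at least a fixed fraction of the energy, and both conclusions follow at once.

The ingredients have a history. The energy, its derivative, and the observation that an identically zero filter state forces a zero gradient are from \cite{zf}, and are rederived below. Testing the decrease of a Lyapunov function over a time window is a classical idea \cite{aeyels}, \cite[Theorem~8.5]{khalil}. Linearization is used for mechanical systems in \cite{koditschek}, for Lie group observers in \cite{mahony} and \cite[Theorem~5.3]{khosravian}, and for filter design in \cite{zf}. The use of a compact family of time translates in the nonautonomous case comes from the theory of limiting equations \cite{artstein}.

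The main contribution is the resulting proof of \cite[Theorem~1]{zf}, given in Appendix~\ref{app:one}. The Kalman--Yakubovich--Popov (KYP) lemma supplies the energy that appears in the statement. Beyond that, the proof uses only smoothness of flows, Taylor's theorem, and compactness. In particular, it invokes neither LaSalle's principle nor the indirect method, and it has no parameter to tune. The hypothesis that the group has a faithful matrix representation is removed.

The paper is arranged as follows. Notation is fixed in Sec.~\ref{sec:prelim}, and the filter and main theorem are stated in Sec.~\ref{sec:filter}. In Sec.~\ref{sec:dist} the method is applied to the disturbance observer of \cite{zf}, whose hypotheses turn out to need a correction. An example is given in Sec.~\ref{sec:example} and conclusions in Sec.~\ref{sec:conclusion}. The proof of the main theorem does not depend on Secs.~\ref{sec:dist} and~\ref{sec:example}.

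\section{Mathematical Preliminaries and Notation}\label{sec:prelim}

The notation follows \cite{zf}. Let $G$ be a connected Lie group with identity $I$, and let $b_1,\ldots,b_n$ be an orthonormal basis of its Lie algebra $\mathfrak g$. Set $S(\mbf q)=\sum_i q_ib_i$ for $\mbf q\in\R^n$. The left and right translates of $v\in\mathfrak g$ to $Y\in G$ are written $Yv$ and $vY$. The matrix of the adjoint map is $[\Ad_Y]$, the identity matrix is $\mbf 1$, and $\|\cdot\|$ is the Euclidean norm.

For the right invariant metric, the gradient of a smooth function $F:G\to\R$ has components
\begin{equation}\label{eq:grad}
 e_i(Y)=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}F(\exp(sb_i)Y)
\end{equation}
in the basis $b_1Y,\ldots,b_nY$. Thus $\dot F=\mbf e^\trans\mbf q$ along $\dot Y=S(\mbf q)Y$.

Near $I$, the coordinates $Y=\exp S(\xi)$, $\xi\in\R^n$, are used. In these coordinates the vector fields $b_iY$ are the columns of a smooth matrix $\mbf E(\xi)$ with $\mbf E(0)=\mbf 1$. Hence $\dot Y=S(\mbf q)Y$ and \eqref{eq:grad} read
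\begin{equation}\label{eq:coords}
 \dot\xi=\mbf E(\xi)\mbf q,\qquad
 \mbf e=\mbf E(\xi)^\trans\,\partial F/\partial\xi .
\end{equation}

Finally, the flow $\phi_t$ of a smooth vector field is smooth \cite[Ch.~V]{hartman}. If $\zeta=0$ is an equilibrium with linearization $\dot\zeta=\mbf J\zeta$, then for each fixed $t$ the variational equation gives
\begin{equation}\label{eq:flow}
 \phi_t(\zeta)=\exp(t\mbf J)\zeta+O(\|\zeta\|^2).
\end{equation}

\section{Nonlinear Complementary Filter}\label{sec:filter}

\subsection{Observer Design}

The true state obeys $\dot X=Xv$, and $v_y$ is a measurement of $v$. Let $f:G\times G\to\R$ be a smooth cost that is right invariant, meaning $f(\hat XZ,XZ)=f(\hat X,X)$ for all $\hat X,X,Z\in G$. In \cite{zf} the cost is computed from partial measurements of $X$; how this is done plays no role here. The observer of \cite{zf} is
\begin{subequations}\label{eq:observer}
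\begin{align}
 \dot{\hat X}&=\hat Xv_y-S(\mbf u)\hat X,\label{eq:Xhat}\\
 \dot{\mbf x}_f&=\mbf A_f\mbf x_f+\mbf B_f\mbf e,\qquad
 \mbf u=\mbf C_f\mbf x_f+\mbf D_f\mbf e,
\end{align}
\end{subequations}
where $\mbf x_f\in\R^{n_f}$, and $\mbf e\in\R^n$ is given by \eqref{eq:grad} with $F=f(\cdot,X)$ and $Y=\hat X$.

\subsection{Error Dynamics}

Let $\tilde X=\hat XX^{-1}$ and $f_I=f(\cdot,I)$.

\begin{proposition}[\cite{lageman,zf}]\label{prop:error}
With exact measurements,
\begin{subequations}\label{eq:error}
\begin{align}
 \dot{\tilde X}&=-S(\mbf u)\tilde X,\\
 \dot{\mbf x}_f&=\mbf A_f\mbf x_f+\mbf B_f\mbf e,\qquad
 \mbf u=\mbf C_f\mbf x_f+\mbf D_f\mbf e,\label{eq:lti}
\end{align}
\end{subequations}
where $\mbf e=\mbf e(\tilde X)$ is given by \eqref{eq:grad} with $F=f_I$.
\end{proposition}

\emph{Proof} The product rule and $v_y=v$ give $\dot{\tilde X}=(\dot{\hat X}-\hat Xv)X^{-1}=-S(\mbf u)\tilde X$. The claim about $\mbf e$ follows from $f(\exp(sb_i)\hat X,X)=f_I(\exp(sb_i)\tilde X)$. $\Box$

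\subsection{Stability Results}

The hypotheses on the cost and on the linear system are those of \cite{zf}.

\begin{definition}[Error function \cite{bullo,zf}]
A smooth symmetric cost $f$ is an \emph{error function} about $X$ if $f(\cdot,X)$ is proper and bounded below, and has at $X$ the value zero, a zero gradient, and a positive definite Hessian.
\end{definition}

By right invariance, $f_I$ then has the same properties at $I$. In particular, the sets $\Omega_c=\{\tilde X\in G\mid f_I(\tilde X)\le c\}$ are compact, and the Hessian $\mbf K$ of $f_I(\exp S(\xi))$ at $\xi=0$ is positive definite.

\begin{definition}[SPR system \cite{zf,khalil}]\label{def:spr}
A minimal realization $(\mbf A_f,\mbf B_f,\mbf C_f)$ of $\mbf H(s)=\mbf C_f(s\mbf 1-\mbf A_f)^{-1}\mbf B_f$ is \emph{SPR} if $\mbf H$ has no pole with $\mathrm{Re}\,s\ge0$, the matrix $\Pi(\omega)=\mbf H(j\omega)+\mbf H(j\omega)^{\mathsf H}$ is positive definite for all real $\omega$, and $\lim_{\omega\to\infty}\omega^2\Pi(\omega)>0$.
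\end{definition}

For an SPR system $\mbf B_f$ is injective, because $\mbf B_f\mbf q=\mbf 0$ implies $\mbf q^\trans\Pi(0)\mbf q=0$. The KYP lemma \cite[Lemmas~6.1 and~6.3]{khalil} states that an SPR system admits symmetric matrices $\mbf P_f,\mbf Q_f>0$ with
\begin{equation}\label{eq:kyp}
 \mbf P_f\mbf A_f+\mbf A_f^\trans\mbf P_f=-\mbf Q_f,\qquad
 \mbf P_f\mbf B_f=\mbf C_f^\trans .
\end{equation}
Fix any such pair. As in \cite{zf}, the energy and its threshold are
\begin{align*}
 V_1(\tilde X,\mbf x_f)&=f_I(\tilde X)+\tfrac12\mbf x_f^\trans\mbf P_f\mbf x_f,\\
 L&=\sup\{c\in\R\mid \mbf e\ne\mbf 0\text{ on }\Omega_c\setminus\{I\}\}.
\end{align*}

\begin{theorem}\label{thm:main}
Suppose that $f$ is a right invariant error function, $(\mbf A_f,\mbf B_f,\mbf C_f)$ is SPR, and $\mbf D_f\ge0$. Then the error dynamics \eqref{eq:error} have the following properties.
\begin{enumerate}
\item[(i)] The equilibrium $(I,\mbf 0)$ is locally exponentially stable, and hence locally asymptotically stable.
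\item[(ii)] For each $c<L$ there are $k,\lambda>0$ such that every trajectory with $V_1(\tilde X(0),\mbf x_f(0))\le c$ satisfies $\tilde X(t)\to I$ and, for all $t\ge0$,
\begin{equation}\label{eq:decay}
 \|(\mbf e,\mbf x_f)(t)\|\le k\exp(-\lambda t)\,\|(\mbf e,\mbf x_f)(0)\|.
\end{equation}
\end{enumerate}
\end{theorem}

\emph{Proof} The proof is in Appendix~\ref{app:one}.

Item (ii) covers every initial condition with $V_1<L$, so Theorem~\ref{thm:main} contains \cite[Theorem~1]{zf}. The proof in \cite{zf} expresses a rate through several bounds taken over $\Omega_c$, whereas the constants here come from compactness. An explicit rate can nevertheless be read from the matrix
\begin{equation}\label{eq:J}
 \mbf J=\begin{bmatrix}-\mbf D_f\mbf K&-\mbf C_f\\ \mbf B_f\mbf K&\mbf A_f\end{bmatrix}.
\end{equation}

\begin{corollary}\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main}, let $-\lambda_0$ be the largest real part of an eigenvalue of $\mbf J$. Then $\lambda_0>0$, and item (ii) holds for every $\lambda\in(0,\lambda_0)$, with $k$ depending on $c$ and $\lambda$.
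\end{corollary}

\emph{Proof} The proof is in Appendix~\ref{app:rate}.

\section{Disturbance Observer}\label{sec:dist}

Suppose now that the measurements of the state remain exact, but that $v_y=v+S(\mbf C_d\mbf x_d)$, where $\dot{\mbf x}_d=\mbf A_d\mbf x_d$ and $\mbf A_d$ is skew-symmetric. In \cite{zf}, equation \eqref{eq:Xhat} is then replaced by
\begin{align*}
 \dot{\hat X}&=\hat X\big(v_y-S(\mbf C_d\hat{\mbf x}_d)\big)-S(\mbf u)\hat X,\\
 \dot{\hat{\mbf x}}_d&=\mbf A_d\hat{\mbf x}_d+\rho\,\mbf C_d^\trans[\Ad_{\hat X}]^\trans\mbf e,
\end{align*}
with $\rho>0$. Put $\tilde{\mbf x}_d=\mbf x_d-\hat{\mbf x}_d$ and $\mbf M(t)=[\Ad_{X(t)}]$. The calculation in Proposition~\ref{prop:error} shows that the error dynamics consist of \eqref{eq:lti} and
\begin{subequations}\label{eq:errord}
\begin{align}
 \dot{\tilde X}&=S(\Gamma\mbf C_d\tilde{\mbf x}_d-\mbf u)\tilde X,\label{eq:errorda}\\
 \dot{\tilde{\mbf x}}_d&=\mbf A_d\tilde{\mbf x}_d-\rho\,\mbf C_d^\trans\Gamma^\trans\mbf e,
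\end{align}
\end{subequations}
where $\Gamma=[\Ad_{\tilde X}]\mbf M(t)$. The energy, named as in \cite{zf}, is $V_3=V_1+\|\tilde{\mbf x}_d\|^2/(2\rho)$.

\begin{theorem}\label{thm:dist}
Let $f$ and the linear system be as in Theorem~\ref{thm:main}. Suppose that $(\mbf A_d,\mbf C_d)$ is observable and that $v$, $\mbf M$, and $\mbf M^{-1}$ are bounded on $[0,\infty)$. Then the error dynamics \eqref{eq:lti}, \eqref{eq:errord} have the following properties.
\begin{enumerate}
\item[(i)] The equilibrium $(I,\mbf 0,\mbf 0)$ is locally uniformly exponentially stable.
\item[(ii)] For each $c<L$ there are $k,\lambda>0$ such that every trajectory with $V_3(t_0)\le c$, $t_0\ge0$, converges to $(I,\mbf 0,\mbf 0)$ and satisfies $V_3(t)\le k\exp(-\lambda(t-t_0))V_3(t_0)$ for $t\ge t_0$.
\end{enumerate}
\end{theorem}

\emph{Proof} The proof is in Appendix~\ref{app:two}.

The conclusions of \cite[Theorem~2]{zf} are asymptotic rather than exponential, and its hypotheses differ in two places. First, it asks that $\mbf C_d$ have full rank. Full column rank implies observability, but full row rank does not. Observability is necessary, since an unobservable $\tilde{\mbf x}_d(0)$ gives a solution with $\tilde X\equiv I$, $\mbf x_f\equiv\mbf 0$, and $\|\tilde{\mbf x}_d\|$ constant.

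Second, it asks that $v$ and $\Phi(X)$ be bounded for a faithful representation $\Phi$. If $\Phi(X)^{-1}$ is bounded too, as is assumed in \cite{khosravian}, then so are $\mbf M$ and $\mbf M^{-1}$. Without some such addition, convergence can fail. To see this, let $G$ consist of the matrices $\left[\begin{smallmatrix}\alpha&\beta\\0&1\end{smallmatrix}\right]$ with $\alpha>0$, let $b_1=\left[\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right]$ and $b_2=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, and set
\[
 f_I=\tfrac12(\ln\alpha)^2+\beta^2/(2\alpha).
\]
This function is invariant under inversion, and $f(\hat X,X)=f_I(\hat XX^{-1})$ is a right invariant error function with $L=\infty$. Take the bounded trajectory $X(t)=\mathrm{diag}(\exp(-t),1)$, for which $v=-b_1$. Let $\mbf A_d=\mbf 0$, $\mbf C_d=\mbf 1$, and $\rho=1/4$. If $\alpha,\beta$ denote the entries of $\tilde X$, then $e_2=\beta/\alpha$ and $\Ad_{\hat X}b_2=\alpha\exp(-t)b_2$, so that
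\[
 \dot{\tilde x}_{d,2}=-\tfrac14\beta\exp(-t).
\]
Start from $\tilde X=I$, $\mbf x_f=\mbf 0$, and $\tilde{\mbf x}_d=(0,\epsilon)$, where $0<\epsilon<\ln2$. Since $\dot V_3\le0$ (Appendix~\ref{app:two}), $f_I\le2\epsilon^2$ for all time, and so $|\beta|\le2\epsilon\exp(\epsilon)$. Hence $\tilde x_{d,2}$ changes by at most $\epsilon\exp(\epsilon)/2<\epsilon$, and it does not tend to zero.

\section{Pose Estimation Example}\label{sec:example}

The threshold and rate are now evaluated for the $SE(3)$ example of \cite{zf}, with exact measurements. The landmarks $\mbf p_1,\mbf p_2,\mbf p_3$ are the standard basis vectors of $\R^3$, and a pose error $(\mbf R,\mbf r)$ has cost $f_I=\frac12\sum_j\|\mbf R\mbf p_j+\mbf r-\mbf p_j\|^2$. Let $\bar{\mbf p}$ be the centroid of the landmarks, $\mbf n=\sqrt3\,\bar{\mbf p}$, and $\mbf d=\mbf r+(\mbf R-\mbf 1)\bar{\mbf p}$. If $\mbf q$ is the vector part of a unit quaternion for $\mbf R$, then
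\begin{align*}
 f_I&=\tfrac32\|\mbf d\|^2+\mathrm{tr}\big((\mbf 1-\mbf R)(\mbf 1-\mbf n\mbf n^\trans)\big)\\
 &=\tfrac32\|\mbf d\|^2+2\|\mbf q\|^2+2(\mbf n^\trans\mbf q)^2 .
\end{align*}
The critical values of a quadratic form on the sphere of unit quaternions are its eigenvalues, here $0$, $2$, and $4$. The value $0$ occurs only at the identity, and therefore $L=2$.

The design in \cite{zf} that gives a second-order low-pass filter uses the linear system $9.7(s+6.2)^{-1}\mbf K^{-1}$. It is realized by $\mbf A_f=-6.2\cdot\mbf 1$, $\mbf B_f=\mbf 1$, $\mbf C_f=\mbf P_f=9.7\,\mbf K^{-1}$, and $\mbf D_f=\mbf 0$. The eigenvalues of $\mbf J$ are the roots $-3.1\pm0.3j$ of $s^2+6.2s+9.7$. By Corollary~\ref{cor:rate}, every trajectory that starts with $V_1<2$ converges exponentially, at any rate below $3.1$.

\section{Conclusion}\label{sec:conclusion}

The main stability theorem of \cite{zf} has been derived from one energy identity, applied to the error dynamics and to their linearization. The region of convergence is unchanged, and no matrix representation is required. Under the observability and boundedness hypotheses of Theorem~\ref{thm:dist}, the same reasoning covers the disturbance observer.

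\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:one}

Write $z=(\tilde X,\mbf x_f)$, $z_*=(I,\mbf 0)$, and $N(z)=\|\mbf e\|^2+\|\mbf x_f\|^2$. Near $z_*$, use the coordinates $\zeta=(\xi,\mbf x_f)$.

\emph{Step 1 (energy loss).} By \eqref{eq:error} and \eqref{eq:kyp},
\begin{align}
 \dot V_1&=-\mbf e^\trans\mbf u+\mbf x_f^\trans\mbf P_f(\mbf A_f\mbf x_f+\mbf B_f\mbf e)\nonumber\\
 &=-\tfrac12\mbf x_f^\trans\mbf Q_f\mbf x_f-\mbf e^\trans\mbf D_f\mbf e\le0.\label{eq:energy}
\end{align}
The sublevel sets of $V_1$ are compact, so the flow $\phi_t$ exists for all $t\ge0$. Define the loss
\[
 \Delta(z)=V_1(z)-V_1(\phi_1(z))\ge0 .
\]
If $\Delta(z)=0$, then $\mbf x_f\equiv\mbf 0$ on $[0,1]$ by \eqref{eq:energy}. Thus $\mbf B_f\mbf e\equiv\mbf 0$ by \eqref{eq:lti}, and $\mbf e\equiv\mbf 0$ because $\mbf B_f$ is injective. Hence
\begin{equation}\label{eq:loss}
 \Delta(z)>0\quad\text{whenever}\quad N(z)>0.
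\end{equation}

\emph{Step 2 (the same fact for the linearization).} By \eqref{eq:coords}, $\mbf e=\mbf K\xi+O(\|\xi\|^2)$ and $\dot\xi=-\mbf u+O(\|\zeta\|^2)$. The linearization at $z_*$ is therefore $\dot\zeta=\mbf J\zeta$, with $\mbf J$ as in \eqref{eq:J}. This is exactly \eqref{eq:error} for the additive group $\R^n$ and the cost $\frac12\xi^\trans\mbf K\xi$.

Let $V_0,N_0,\Delta_0$ be the functions $V_1,N,\Delta$ of that linear system. All three are quadratic forms. The first two are positive definite because $\mbf K,\mbf P_f>0$. The third is then positive definite by \eqref{eq:loss}, applied to the linear system.

By Taylor's theorem and \eqref{eq:flow}, the functions $V_1,N,\Delta$ differ from $V_0,N_0,\Delta_0$ by $O(\|\zeta\|^3)$. Each of them thus lies between two positive multiples of $\|\zeta\|^2$ on some open neighborhood $U$ of $z_*$.

\emph{Step 3 (comparison).} Let $\mathcal K$ be a compact forward invariant set such that $V_1$ and $N$ are positive on $\mathcal K\setminus\{z_*\}$. By \eqref{eq:loss}, so is $\Delta$. The three functions lie between positive constants on the compact set $\mathcal K\setminus U$, and between positive multiples of $\|\zeta\|^2$ on $U$. On $\mathcal K$, each is therefore bounded by a constant multiple of each of the others.

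In particular $\Delta\ge\delta V_1$ on $\mathcal K$ for some $\delta\in(0,1)$, that is, $V_1\circ\phi_1\le(1-\delta)V_1$. Iterating, and using $\dot V_1\le0$ between integer times, gives
\begin{equation}\label{eq:geometric}
 V_1(\phi_t(z))\le(1-\delta)^{t-1}V_1(z),\qquad z\in\mathcal K,\ t\ge0.
\end{equation}
Since $N$ and $V_1$ are comparable, \eqref{eq:decay} holds on $\mathcal K$. Also $\phi_t(z)\to z_*$, since $z_*$ is the only zero of $V_1$ in the compact set $\mathcal K$. It remains to choose $\mathcal K$.

For item (i), take a closed coordinate ball in $U$ centered at $z_*$, and a number $c>0$ below the minimum of $V_1$ on its boundary. Let $\mathcal K$ be the part of the ball where $V_1\le c$. This is a compact neighborhood of $z_*$, and it is forward invariant by \eqref{eq:energy}. On it $V_1$ is comparable to $\|\zeta\|^2$, so \eqref{eq:geometric} gives local exponential stability.

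For item (ii), let $\mathcal K=\{V_1\le c\}$, which may be assumed nonempty. Since $c<L$, the function $f_I$ has no critical point in $\Omega_c$ other than $I$, so $N>0$ on $\mathcal K\setminus\{z_*\}$. The minimum of $f_I$ on $G$ is attained, and every minimizer is a critical point in $\Omega_c$. Thus $I$ is the only minimizer, and $V_1>0$ away from $z_*$. Step~3 therefore applies to $\mathcal K$. $\Box$

\section{Proof of Corollary \ref{cor:rate}}\label{app:rate}

Theorem~\ref{thm:main}, applied to the linear system of Step~2, shows that $\lambda_0>0$. Fix $\lambda\in(0,\lambda_0)$, and $c<L$ with $\{V_1\le c\}$ nonempty. Choose $T>0$ so that $V_0(\exp(T\mbf J)\zeta)\le\frac12\exp(-2\lambda T)V_0(\zeta)$ for all $\zeta$. By \eqref{eq:flow},
\[
 V_1\circ\phi_T\le\exp(-2\lambda T)V_1
\]
near $z_*$, and hence on $\{V_1\le c'\}$ for some $c'>0$. By \eqref{eq:geometric}, all trajectories from $\{V_1\le c\}$ have entered this invariant set by a common time $\tau$. Along them,
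\[
 V_1(\phi_t(z))\le\exp(-2\lambda(t-\tau-T))V_1(z),\qquad t\ge0.
\]
Comparability of $N$ and $V_1$ gives \eqref{eq:decay}. $\Box$

\section{Proof of Theorem \ref{thm:dist}}\label{app:two}

The steps of Appendix~\ref{app:one} are repeated with a parameter. Append $\tilde{\mbf x}_d$ to $z$ and $\zeta$, and let $z_*=(I,\mbf 0,\mbf 0)$. Choose $\mathcal K$ as at the end of that appendix, with $V_3$ in place of $V_1$ and with a sufficiently small ball for item (i). In both cases $V_3>0$ on $\mathcal K\setminus\{z_*\}$, and $\mbf e$ vanishes in $\mathcal K$ only where $\tilde X=I$.

Since $\dot{\mbf M}=\mbf M[\mathrm{ad}_v]$ is bounded, the Arzel\`a--Ascoli theorem shows that the paths $\mbf M(t_0+\cdot)$, $t_0\ge0$, have compact closure $\mathcal W$ in $C([0,1],\R^{n\times n})$. Every $\mbf W\in\mathcal W$ takes invertible values, because $\mbf M^{-1}$ is bounded. Consider \eqref{eq:lti}, \eqref{eq:errord} on $[0,1]$ with $\mbf W$ in place of $\mbf M$.

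\emph{Step 1.} In $\dot V_3$ the two terms containing $\Gamma$ cancel, and $\tilde{\mbf x}_d^\trans\mbf A_d\tilde{\mbf x}_d=0$. Whatever $\Gamma$ may be, this leaves
\[
 \dot V_3=-\tfrac12\mbf x_f^\trans\mbf Q_f\mbf x_f-\mbf e^\trans\mbf D_f\mbf e\le0.
\]
Thus solutions exist on $[0,1]$, and $\mathcal K$ is forward invariant. Let $\Delta(\mbf W,z)$ be the loss of $V_3$ over $[0,1]$ from the initial state $z$.

If $z\in\mathcal K$ and $\Delta(\mbf W,z)=0$, then $\mbf x_f\equiv\mbf 0$ and $\mbf e\equiv\mbf 0$ as before. Hence $\mbf u\equiv\mbf 0$ and $\tilde X\equiv I$. Now \eqref{eq:errord} gives $\mbf W\mbf C_d\tilde{\mbf x}_d\equiv\mbf 0$ and $\dot{\tilde{\mbf x}}_d=\mbf A_d\tilde{\mbf x}_d$. Invertibility of $\mbf W$ and observability force $\tilde{\mbf x}_d\equiv\mbf 0$, so $z=z_*$.

\emph{Step 2.} The linearization at $z_*$ is the same system for the group $\R^n$, the cost $\frac12\xi^\trans\mbf K\xi$, and the same path $\mbf W$. Step~1 applies to it on every sublevel set, so its loss $\Delta_0(\mbf W,\cdot)$ is a positive definite quadratic form.

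The vector field is smooth in $z$ and affine in $\mbf W(t)$. By continuous dependence of solutions and of their variational equations, $\Delta$ and its derivatives in $z$ are jointly continuous in $(\mbf W,z)$. Since $\mathcal W$ is compact, $\Delta_0$ is uniformly positive definite, and $\Delta=\Delta_0+O(\|\zeta\|^3)$ uniformly in $\mbf W$. Hence $\Delta$ is at least a positive multiple of $V_3$ on $\mathcal W\times U$, for some open neighborhood $U$ of $z_*$.

\emph{Step 3.} On the compact set $\mathcal W\times(\mathcal K\setminus U)$ the loss is continuous and positive. Therefore $\Delta\ge\delta V_3$ on all of $\mathcal W\times\mathcal K$, for some $\delta\in(0,1)$. Applying this on successive unit intervals gives
\[
 V_3(t)\le(1-\delta)^{t-t_0-1}V_3(t_0)
\]
whenever $z(t_0)\in\mathcal K$ and $t\ge t_0\ge0$. Items (i) and (ii) follow as in Appendix~\ref{app:one}. $\Box$

\end{document}
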